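# A COMPLEMENTARY PRINCIPLE FOR LINEAR FINITE ELEMENTS WITH EFFICIENCY CONSTANTS INDEPENDENT OF THE CONVEX POTENTIAL

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $\hat u$ minimize a scalar convex functional $f(v)=\int_\Omega [F(\nabla v)+W(x,v)]\,dx$ with piecewise linear Dirichlet data, and let $u$ be its exact Ritz approximation by linear elements on a shape-regular mesh. A complementary functional $f^*$ bounds the error in $f$, but the bound may be far too large. This note gives an $f^*$, evaluated by independent problems on patches of the mesh, for which

$$f(u)-f(\hat u)\;\le\; f(u)-f^*(u)\;\le\; C\,[\,f(u)-f(\hat u)+\mathrm{osc}\,],$$

with $C$ **independent of $W$**. The potential $W$ may have corners, arbitrary growth, and infinite values. The term osc measures the dependence of $W$ on $x$, and is zero when there is none. We assume that $F$ bends comparably in all directions, as $|\xi|^p$ does for $1<p<\infty$. Under the same assumptions we obtain a closed formula for the error, up to such constants and osc. We also prove that, for nonaffine convex $F$ of class $C^2$ in two or more dimensions, the assumption on $F$ is necessary for any uniform two-sided local estimate.

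Daniel [5], extending [13], constructed $f^*$ from a quadratic minorant and raised the matter of its effectiveness; his estimates require upper bounds for $f''$. Convex duality gives guaranteed bounds much more generally [12], and identifies the gap with the sum of a primal and a dual error [3, 7]. The difficulty is to control the gap by the primal error alone, uniformly in the nonlinearity. Two-sided estimates are known for a linear reaction of any strength [1, 15], for the $p$-Laplacian with a linear load [6], and for the obstacle problem with quadratic energy [14, 16]. Monotone semilinear equations are treated in the maximum norm in [11], and robustness for Lipschitz, strongly monotone problems is studied in an augmented energy in [9]. We know of no earlier two-sided estimate of the energy error itself that is uniform over all convex potentials.

For Poisson's equation our patch problems are those of Carstensen and Funken [4]. Local Dirichlet problems go back to [2], and our use of shifted growth functions follows [6]. The new part of the argument is Steps 4–6 below, which replace the reaction $\partial_tW$, however concentrated, by a controlled function in exact equilibrium.

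## 2. THE MAIN THEOREM

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron with a conforming simplicial mesh, and let $h_T$ be the diameter of a simplex $T$. Let $F$ be convex, differentiable, and not affine. Put

$$B(\xi,\zeta)=F(\xi+\zeta)-F(\xi)-\nabla F(\xi)\cdot\zeta,\qquad \varphi_\xi(t)=\max_{|\zeta|=t}B(\xi,\zeta).$$

We suppose that for some $K\ge1$

$$B(\xi,\zeta)\le K\,B(\xi,\zeta')\quad\text{whenever } |\zeta|=|\zeta'|. \tag{1}$$

We write $\tilde\varphi(y)=\sup_{t\ge0}[yt-\varphi(t)]$. In Theorems 1 and 2, constants $C$ depend only on $d$, $K$, and the shape regularity of the mesh.

Let $W:\Omega\times\mathbb R\to(-\infty,\infty]$ be measurable, and convex and lower semicontinuous in its second variable. Assume $W(x,t)\ge-b_0(x)(1+|t|)$ for some $b_0\ge0$ with $\tilde\varphi_0(b_0)$ integrable. Let $R(x,t)$ be the right derivative of $W$ in $t$, continued by $-\infty$ to the left and by $+\infty$ to the right of the set where $W(x,\cdot)$ is finite.

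Let $H$ consist of the $e\in W_0^{1,1}(\Omega)$ with $\varphi_0(|\nabla e|)$ integrable, and let $S=u_0+H$, where $u_0$ is continuous and piecewise linear. Let $u$ minimize $f$ over the piecewise linear members of $S$, with $f(u)<\infty$. The growth estimates in Step 1 and the direct method give a unique minimizer $\hat u$ on $S$. For open $\omega\subset\Omega$ define the local gain

$$G(\omega)=\sup\{f(u)-f(u+v):\ v\in H,\ v=0\text{ outside }\omega\}.$$

**Patches.** Let $N_z$ be the hat function of the node $z$. Call $z$ *inner* if neither it nor any neighbor lies on $\partial\Omega$. Assign each remaining interior node to a neighboring boundary node. For an inner node $i$ put $\chi_i=N_i$. For a boundary node $i$ let $\chi_i$ be $N_i$ plus the hat functions assigned to it. Then $\sum\chi_i=1$. Let $\omega_i=\{x\in\Omega:\chi_i>0\}$, let $\omega_i'$ be the interior of the union of the simplices meeting $\overline{\omega_i}$, and let $h_i=\operatorname{diam}\omega_i'$. Let $\varphi^i$ be the maximum of the $\varphi_\xi$ over the values $\xi$ of $\nabla u$ in $\omega_i'$.

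**Oscillation.** Consider all representations

$$R(x,t)=m(x,t)\,c(t-\psi(x))+r(x,t)\qquad(x\in\omega_i',\ t\in\mathbb R) \tag{2}$$

with $c:\mathbb R\to[-\infty,\infty]$ nondecreasing, $\psi$ Lipschitz, $K^{-1}\le m\le K$, and $|r(x,t)|\le\beta(x)$. Taking the infimum over these and over constant vectors $\bar\xi$, put

$$\mathrm{osc}_i=\inf\Big[h_i^d\,\varphi^i(\|\nabla\psi-\bar\xi\|_\infty)+\int_{\omega_i'}\tilde\varphi^i(h_i\beta)\Big],\qquad \mathrm{osc}=\sum_i\mathrm{osc}_i .$$

An empty infimum is $+\infty$. If $W$ does not depend on $x$, then $\mathrm{osc}=0$.

**Theorem 1.** *Under these assumptions, for $w$ in $S$ with $f(w)<\infty$, define*

$$\Psi_i(w;e)=\int\chi_i\big[B(\nabla w,\nabla e)+W(x,w+e)-W(x,w)\big]+\int\nabla F(\nabla w)\cdot\nabla(\chi_ie),$$

$$f^*(w)=f(w)+\sum_i\inf_{e\in H}\Psi_i(w;e).$$

*Then $\hat u$ maximizes $f^*$, we have $f^*(\hat u)=f(\hat u)$, and for every $v$ in $S$*

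$$f(v)-f^*(w)\ \ge\ f(v)-f(\hat u)\ \ge\ \int B(\nabla\hat u,\nabla v-\nabla\hat u).$$

*For the Ritz solution, $-\inf\Psi_i(u;\cdot)\le C[G(\omega_i')+\mathrm{osc}_i]$ for each $i$, and*

$$f(u)-f^*(u)\le C\,[f(u)-f(\hat u)+\mathrm{osc}].$$

**Proof:** *Step 1. Growth.* Fix $\xi$ and a unit vector $\nu$, and put $p(t)=B(\xi,t\nu)$. Condition (1) at $\xi+t\nu$, with the increments $\pm t\nu$, reads

$$p(2t)-p(t)-tp'(t)\le K[tp'(t)-p(t)].$$

Thus $p(2t)\le(K+1)tp'(t)\le2(K+1)p(3t/2)$, and so $\varphi_\xi(2t)\le C\varphi_\xi(t)$. As $F$ is not affine, $\varphi_\xi(t)>0$ for $t>0$.

If $|\xi'-\xi|\le t$, convexity and nonnegativity of $B(\xi,\cdot)$ give $|\nabla F(\xi')-\nabla F(\xi)|\le\varphi_\xi(2t)/t$, and hence $\varphi_{\xi'}(t)\le2\varphi_\xi(2t)$. Using this with the two points exchanged, we find

$$tp'(t)-p(t)=B(\xi+t\nu,-t\nu)\ge\alpha\,p(t)$$

with $\alpha=\alpha(K)>0$. Therefore $B(\xi,\theta\zeta)\le\theta^{1+\alpha}B(\xi,\zeta)$ for $0<\theta\le1$.

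Let $\varphi$ be the maximum of the $\varphi_\xi$ over a finite set of diameter $j$. It is convex, and the preceding estimates give

$$\begin{gathered}\varphi(2t)\le C\varphi(t),\qquad \varphi(\theta t)\le\theta^{1+\alpha}\varphi(t),\qquad \tilde\varphi(2y)\le C\tilde\varphi(y),\\ \tilde\varphi(\varphi(t)/t)\le\varphi(t),\qquad yt\le\varepsilon\varphi(t)+C_\varepsilon\tilde\varphi(y).\end{gathered}\tag{3}$$

For $\xi,\xi'$ in the set we have $\varphi(|\zeta|)\le CB(\xi,\zeta)$ when $|\zeta|\ge j$. Consequently, for all $\zeta$,

$$\varphi(|\zeta|)\le CB(\xi,\zeta)+\varphi(j),\qquad|\nabla F(\xi)-\nabla F(\xi')|\le C\varphi(j)/j, \tag{4}$$

where the last quotient is read as $0$ if $j=0$.

*Step 2. The complementary principle.* Since $\sum\chi_i=1$, we have $f(w+e)-f(w)=\sum_i\Psi_i(w;e)$. Hence $f^*(w)\le f(\hat u)$.

Write $\Psi_i=\int\chi_iB(\nabla w,\nabla e)+L_i(e)$. By convexity of $W$,

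$$f(w+\theta\chi_ie)-f(w)\le\theta L_i(e)+\theta^{1+\alpha}\int B(\nabla w,\nabla(\chi_ie)). \tag{5}$$

For $w=\hat u$, letting $\theta\to0$ shows that $L_i\ge0$. This gives $f^*(\hat u)=f(\hat u)$ and the lower bound for $f(v)-f(\hat u)$.

The sets $\omega_i'$ fall into $C$ families of disjoint sets, and gains on disjoint sets add. Thus

$$\sum_iG(\omega_i')\le C[f(u)-f(\hat u)],$$

and only the estimate for a single patch remains.

*Step 3. Normalization and test functions.* Take $w=u$, fix $i$ with $\mathrm{osc}_i<\infty$, and drop the index. Dividing lengths and function values by $h$ leaves gradients unchanged, so we may assume $h=1$. Fix a representation (2), a vector $\bar\xi$, and any $a>0$ such that

$$\varphi(a)\ge G(\omega')+\varphi(\|\nabla\psi-\bar\xi\|_\infty)+\int_{\omega'}\tilde\varphi(\beta).$$

It suffices to prove that $\Psi\ge-C\varphi(a)$. Put

$$\lambda=\varphi(a)/a,\quad U=u-\psi,\quad\sigma=\nabla F(\nabla u),\quad\delta(s)=W(x,u+s)-W(x,u).$$

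Then $|\nabla\psi-\bar\xi|\le a$, and $\int_{\omega'}\beta\le C\lambda$ by Young's inequality. For Lipschitz $v$ vanishing outside $\omega'$, with $|\nabla v|\le Ca$, the definition of $G$ gives

$$\int\sigma\cdot\nabla v+\int\delta(v)\ge-C\varphi(a). \tag{6}$$

Let $D$ be a ball of radius at least $1/C$ inside a simplex of $\omega'$. We claim that

$$c(\sup\nolimits_DU+a)\ge-C\lambda,\qquad c(\inf\nolimits_DU-a)\le C\lambda. \tag{7}$$

Take $v=a\vartheta$, where $\vartheta$ is the cone of height one on $D$. The first integral in (6) vanishes. If $c(\sup_DU+a)<0$, then

$$\delta(v)\le vR(x,u+a)\le v\,[K^{-1}c(\sup\nolimits_DU+a)+\beta],$$

and the first inequality follows. The second follows from $v=-a\vartheta$.

*Step 4. The jumps of the gradient.* Let $j$ be the diameter of the set of values $\xi_T$ of $\nabla u$ in $\omega'$. We show that $j\le Ca$.

The patch is connected through faces, so it has an interior face $\Gamma=T\cap T'$ with $|\xi_T-\xi_{T'}|\ge j/C$. Let $x_0$ be the barycenter of $\Gamma$. On a ball about $x_0$ of radius $r_0=1/C\le\frac12$, contained in $T\cup T'$, the function $u$ is the minimum or the maximum of two affine functions. We treat the minimum; the other case is the same with signs reversed.

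Put $q=\max(|\xi_T-\bar\xi|,|\xi_{T'}-\bar\xi|)$. If $qr_0<12a$, then $j\le Ca$ and we are done. Otherwise, let $\bar u=u-\bar\xi\cdot x$. On the ball $D_0$ of radius $r_0/8$ about $x_0$ we have $\bar u\ge\bar u(x_0)-qr_0/8$. Translate $D_0$ by $r_0/2$ in the direction of descent of the steeper affine piece of $\bar u$. On the translate, $\bar u\le\bar u(x_0)-3qr_0/8$. The translate contains a ball $D$ of radius $r_0/16$ lying in $T$ or in $T'$. Since $\psi-\bar\xi\cdot x$ varies by at most $a$ on the large ball,

$$\sup\nolimits_DU+a\le\inf\nolimits_{D_0}U-a .$$

By (7) and monotonicity, $R(x,u-a)\ge-C\lambda-\beta$ on $D_0$.

Now take $v=-a\vartheta$, with $\vartheta$ the cone on $D_0$. Then $\int\delta(v)\le C\varphi(a)$. Let $n$ be the normal from $T$ to $T'$. Because $u$ is concave near $x_0$, the vector $\xi_T-\xi_{T'}$ is a positive multiple of $n$. By Step 1,

$$(\sigma_T-\sigma_{T'})\cdot n\ \ge\ \frac{B(\xi_T,\xi_{T'}-\xi_T)}{|\xi_T-\xi_{T'}|}\ \ge\ \frac{\varphi(j)}{Cj}. \tag{8}$$

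Hence $\int\sigma\cdot\nabla v=\int_\Gamma(\sigma_T-\sigma_{T'})\cdot n\,v\le-a\varphi(j)/(Cj)$. Inequality (6) gives $\varphi(j)/j\le C\varphi(a)/a$, and (3) gives $j\le Ca$.

By (4), $|\sigma-\sigma_0|\le C\lambda$ on $\omega'$ for a constant vector $\sigma_0$. The first integral in (6) can therefore be omitted at the cost of changing $C$. In particular, (7) holds for every ball in $\omega'$ of radius at least $1/C$.

*Step 5. An alternative.* In this step and the next, the node is inner. Then $\omega'$ contains the $r_1$-neighborhood of $\omega$, with $r_1=1/C$. We claim that there is $a'$, with $a\le a'\le Ca$, for which one of the following holds:

- **(A)** $|c(U\pm a)|\le C\lambda$ throughout $\omega$.
- **(B)** On $\omega'$ we have $|\nabla U|\le Ca$, and $U$ varies by at most $a'-a$.

By Step 4 there is an affine function $\ell$ with $|U-\ell|+|\nabla U-\nabla\ell|\le Ca$ on $\omega'$. Suppose that $|\nabla\ell|$ exceeds a sufficiently large fixed multiple of $a$. From a maximum point of $\ell$ on $\overline\omega$, move a distance $r_1/2$ in the direction $\nabla\ell$, and let $D$ be the ball of radius $r_1/4$ centered there. Then $\inf_DU-a\ge\sup_\omega U+a$, so (7) gives $c(U+a)\le C\lambda$ on $\omega$. Starting from a minimum point gives $c(U-a)\ge-C\lambda$. This is (A). If $|\nabla\ell|$ is not so large, we have (B).

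In either case, using (7) in case (B), we obtain on $\omega$

$$R(x,u+a')\ge-Y,\qquad R(x,u-a')\le Y,\qquad Y=C_1\lambda+\beta, \tag{9}$$

for every sufficiently large constant $C_1$.

*Step 6. An equilibrated reaction.* Put $J=-\int\sigma\cdot\nabla\chi$. Since $\int\nabla\chi=0$, we have $|J|\le C\lambda$. We construct $y$ on $\omega$ with

$$R(x,u-a')\le y\le R(x,u+a'),\qquad|y|\le Y,\qquad\int\chi y=J. \tag{10}$$

Let $y^+=\min(R(x,u+a'),Y)$ and $y^-=\max(R(x,u-a'),-Y)$. By (9), $-Y\le y^-\le y^+\le Y$. We show that $\int\chi y^+\ge J$ when $C_1$ is large.

Suppose first that $c(U+a)\le C_1\lambda/K$ throughout $\omega$. Then $R(x,u+a)\le y^+$. Since $u$ is the Ritz solution, as $\theta\downarrow0$ we have

$$0\le f(u+\theta\chi)-f(u)\le\theta\Big(\int\chi y^+-J\Big)+o(\theta),$$

which is the assertion.

Otherwise $c(U+a)>C_1\lambda/K$ at some point of $\omega$. For large $C_1$ this excludes (A). By (B), $c(U+a')>C_1\lambda/K$ at *every* point of $\omega$. Hence $y^+\ge C_1\lambda/K^2-\beta$. Since $\int\chi\ge1/C$ and $|J|+\int\beta\le C\lambda$, the assertion again follows for large $C_1$.

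In the same way $\int\chi y^-\le J$. A convex combination of $y^+$ and $y^-$ satisfies (10). We fix $C_1$ and note that $\int_\omega\tilde\varphi(Y)\le C\varphi(a)$ by (3).

*Step 7. A weighted Poincaré inequality.* For $e$ in $H$ put $P=\int\chi\varphi(|\nabla e|)$. There is a constant $\bar e$, which may be taken to be zero for a boundary patch, such that

$$\int_\omega\varphi(|e-\bar e|)\le CP. \tag{11}$$

Consider first a single hat function $N_z$, and put $x_s=z+s(x-z)$. Jensen's inequality and a change of variables give

$$\int_{N_z>0}\varphi(|e(x)-e(x_{1/2})|)\,dx\le\int_{1/2}^1s^{-d}\int_{N_z>1-s}\varphi(|\nabla e|)\,dx\,ds\le2^d\int N_z\varphi(|\nabla e|).$$

On $\{N_z>\frac12\}$ we apply the ordinary Poincaré inequality for $\varphi$, or Friedrichs' inequality if $z$ is on the boundary. This proves (11) for $N_z$. A node assigned to a boundary node shares a simplex with it. Comparing the two estimates on that simplex bounds $\varphi(|\bar e|)$ by $CP$ for the assigned node, and (11) follows for boundary patches.

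*Step 8. Conclusion.* By (4) and Step 4,

$$\int\chi B(\nabla u,\nabla e)\ge P/C-C\varphi(a).$$

It therefore suffices to show $L(e)\ge-\varepsilon P-C_\varepsilon\varphi(a)$ for every $\varepsilon>0$. From (5) and $G(\omega')\le\varphi(a)$ we have

$$L(e)\ge-\theta^{-1}\varphi(a)-C\theta^\alpha\Big(P+\int_\omega\varphi(|e|)\Big). \tag{12}$$

For a boundary patch, (11) and a small $\theta$ finish the proof.

For an inner patch, let $e'$ be $e$ truncated to $[-a',a']$, and let $e''=e-e'$. Convexity and (10) give $\delta(e)\ge\delta(e')+ye''$. Hence

$$L(e)\ge L(e')+\Big[\int(\sigma-\sigma_0)\cdot\nabla(\chi e'')+\int\chi ye''\Big].$$

Inequality (12), applied to $e'$, bounds $L(e')$ as required, since $|e'|\le Ca$. By (10) the bracket does not change when a constant is subtracted from $e''$. By (11) and (3), its absolute value is at most

$$C\int_\omega\big(\lambda\chi|\nabla e''|+Y|e''-\overline{e''}|\big)\le\varepsilon P+C_\varepsilon\varphi(a).$$

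Q.E.D.

**Remarks:**

i) Of the Ritz property we used only that $u$ cannot be improved by changing a single nodal value.

ii) The bound $f^*(w)\le f(\hat u)$ contains no unknown constant and no oscillation. Representation (2) enters only in showing that it is efficient.

iii) The problems defining $f^*$ are local but infinite dimensional. The next theorem replaces them by maximizations over one real variable, at the price of a constant, which we have not evaluated, and of osc in the upper bound.

**Theorem 2.** *Let the assumptions of Theorem 1 hold. For $x$ in $T$ put $\rho(x)=\min(h_T,\operatorname{dist}(x,\partial\Omega))$ and*

$$M(x)=\sup_{s\in\mathbb R}\Big[W(x,u(x))-W(x,u(x)+s)-\varphi_{\nabla u(x)}\big(|s|/\rho(x)\big)\Big].$$

*With $\xi_T=\nabla u|_T$, and summing over pairs of simplices with a common face, put*

$$\eta=\sum h_T^d\,(\nabla F(\xi_T)-\nabla F(\xi_{T'}))\cdot(\xi_T-\xi_{T'})+\int_\Omega M\,dx .$$

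*Then $f(u)-f(\hat u)\le C(\eta+\mathrm{osc})$ and $\eta\le C[f(u)-f(\hat u)+\mathrm{osc}]$.*

**Proof:** We keep the notation and scaling of the last proof. For the first inequality it suffices, by Theorem 1, to bound $G(\omega')$ by $C$ times the part of $\eta$ belonging to $\omega'$.

Let $v$ in $H$ vanish outside $\omega'$. We use Hardy's inequality

$$\int\varphi(|v|/\rho)\le C\int\varphi(|\nabla v|). \tag{13}$$

It follows by the method of [8]. For $x$ in $\omega'$ let $r=\operatorname{dist}(x,\partial\omega')\le C\rho(x)$. The ball of radius $2r$ about $x$ contains a $(d-1)$-dimensional disc of radius $r/C$ on which $v$ has zero trace. Thus $|v(x)|\le Cr\,\mathcal M|\nabla v|(x)$, where $\mathcal M$ is the maximal operator. Its weak type $(1,1)$ inequality and (3) give $\int\varphi(\mathcal Mg)\le C\int\varphi(|g|)$, which proves (13).

By convexity,

$$-\delta(s)\le-\theta^{-1}\delta(\theta s)\le\theta^{-1}M+\theta^\alpha\varphi(|s|/\rho).$$

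Together with (3), (4), and (13), this yields

$$f(u)-f(u+v)\le\Big(-\frac1C+\varepsilon+C\theta^\alpha\Big)\int\varphi(|\nabla v|)+C_\varepsilon\varphi(j)+\theta^{-1}\int_{\omega'}M .$$

Take $\varepsilon$ and $\theta$ small. As in (8), $\varphi(j)$ is at most $C$ times the largest face term of $\eta$ in $\omega'$. This proves the first inequality.

For the second, Step 4 and (4) bound the face terms in $\omega'$ by $C\varphi(a)$. It remains to show that $\int_\omega M\le C\varphi(a)$, for inner and boundary patches alike.

By Vitali's lemma, cover $\omega$ with balls $D_k$ whose doubles $2D_k$ lie in $\omega'$, whose radii $r_k$ are comparable to $\rho$ on $2D_k$, and whose doubles fall into $C$ disjoint families. Define $a_k\ge a$ by

$$r_k^d\varphi(a_k)=G(2D_k)+r_k^d\varphi(a)+\int_{2D_k}\tilde\varphi(\beta).$$

Then $\sum r_k^d\varphi(a_k)\le C\varphi(a)$, so it suffices to prove $\int_{D_k}M\le Cr_k^d\varphi(a_k)$.

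Rescale so that $r_k=1$, and write $D,a$ for $D_k,a_k$. The bounds $j\le Ca$ and $|\nabla\psi-\bar\xi|\le a$ persist. Thus (6) holds on $2D$ with its first integral omitted. Consequently (7), Step 5, and (9) hold with $(D,2D)$ in place of $(\omega,\omega')$. We claim that on $D$

$$-\delta(s)\le M_0(x)+Y|s|\quad\text{for all }s,\qquad\text{where }\int_DM_0\le C\varphi(a). \tag{14}$$

In case (A), $R(x,u)$ is a subgradient of modulus at most $Y$, and we take $M_0=0$.

In case (B) put $M_0=\sup_{|s|\le a'}[-\delta(s)]\ge0$. The first part of (14) follows from (9). Choose $t_0$ in $[-\infty,\infty]$ with $c\le0$ to its left and $c\ge0$ to its right. Let $s_0$ be $t_0-U$ truncated to $[-a',a']$, so that $|\nabla s_0|\le Ca$. Within that interval, $R(x,u+s)\le\beta$ for $s<s_0$ and $R(x,u+s)\ge-\beta$ for $s>s_0$. Therefore $M_0\le-\delta(s_0)+2a'\beta$. Let $0\le\vartheta\le1$ be a cutoff equal to one on $D$ and vanishing outside $2D$. Convexity and (6) give

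$$\int_DM_0\le\int\vartheta M_0\le-\int\delta(\vartheta s_0)+2a'\int_{2D}\beta\le C\varphi(a).$$

This proves (14). By (3) and (4) it implies $M\le M_0+C\tilde\varphi(Y)+C\varphi(j)$ on $D$, and integration finishes the proof.

Q.E.D.

We now show that (1) cannot be dispensed with. A *local estimator* is a sum $\sum_z\eta_z$ over the nodes, in which $\eta_z\ge0$ is determined by $F$ and by the mesh, $W$, and $u$ within a fixed number of layers of simplices around $z$. Call it *uniform* if it bounds $f(u)-\inf f$ above and below, with constants depending only on $F$ and the shape regularity, for all domains, meshes, piecewise linear boundary data, and potentials $W$ independent of $x$.

**Theorem 3.** *Let $d\ge2$, and let $F$ be convex, of class $C^2$, and not affine. A uniform local estimator exists if and only if (1) holds for some $K$.*

**Proof:** If (1) holds, Theorem 1 supplies the estimator $f(u)-f^*(u)$.

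Conversely, suppose that there is a uniform local estimator. Constants below may depend on it, but not on $\xi$, $L$, or $\varepsilon$. Fix $\xi$ with $F''(\xi)\ne0$. Choose orthonormal coordinates in which $F''(\xi)$ is diagonal, with its largest eigenvalue $\Lambda$ first and its smallest eigenvalue $\Lambda_0$ last. For an integer $L$, divide $\Omega=(0,L)^{d-1}\times(0,1)$ into unit cubes, triangulated in the standard way. Take $u_0=\xi\cdot x$ and $W=-\varepsilon t$ with $\varepsilon$ small. There are no interior nodes, so $u=u_0$.

Let $\Omega_z\subset\Omega$ be a box of boundedly many cubes containing the layers that determine $\eta_z$, and one layer more. The function $u$ is also the Ritz solution on $\Omega_z$. Uniformity, applied there, gives $\eta_z\le CG(\Omega_z)$.

Let $\nu$ be the first coordinate vector. For small $\varepsilon$ we can choose $s=s(x_1)$ on $\Omega_z$, with $|s|\le C\varepsilon/\Lambda$, so that

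$$\tau=\nabla F(\xi+s\nu)-\nabla F(\xi)$$

has first component $\tau_1=-\varepsilon(x_1-z_1)$. Then $\operatorname{div}\tau=-\varepsilon$. The function $\zeta\mapsto B(\xi,\zeta)-\tau\cdot\zeta$ is least at $s\nu$. So for $v$ vanishing outside $\Omega_z$,

$$f(u+v)-f(u)=\int_{\Omega_z}[B(\xi,\nabla v)-\tau\cdot\nabla v]\ge-\int_{\Omega_z}s\tau_1\ge-C\varepsilon^2/\Lambda .$$

Summing over $z$ gives $f(u)-\inf f\le C\varepsilon^2L^{d-1}/\Lambda$.

On the other hand, add to $u$ the best multiple of $\sin(\pi x_d)\prod_{k<d}\sin(\pi x_k/L)$ for the second order expansion of $f$. For small $\varepsilon$ this gives

$$f(u)-\inf f\ge\frac{\varepsilon^2L^{d-1}}{C(\Lambda L^{-2}+\Lambda_0)} .$$

Thus $\Lambda\le C(\Lambda L^{-2}+\Lambda_0)$ for every $L$, and so $\Lambda\le C\Lambda_0$ at every $\xi$.

Kovalev and Maldonado [10] proved that a nonaffine convex function in $W^{2,d}_{\rm loc}(\mathbb R^d)$, $d\ge2$, with $\|F''\|^d\le C\det F''$ almost everywhere, satisfies (1) for some $K$. This completes the proof.

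Q.E.D.

Some restriction on the dependence of $W$ on $x$ is needed as well. Let $d\ge2$, $F=\frac12|\xi|^2$, $u_0=0$, and $W=t$, and impose $t\ge0$ only on very small balls about the nodes of a uniform mesh of width $h$ in a cube. Then $u=0$ and $\sum G(\omega_i')=O(h^2)$. Points have zero capacity, so as the balls shrink the error tends to a positive number independent of $h$.

## 3. EXAMPLES

**A)** Consider $\Delta v=g'(v)-b(x)$, with $g$ any closed proper convex function and $b$ in $L_2$. For $d=1$ this is a boundary value problem of the kind used in [5]. Here $F=\frac12|\xi|^2$, $K=1$, and

$$\eta=\sum h_T^d|\xi_T-\xi_{T'}|^2+\int_\Omega\sup_s\Big[g(u)-g(u+s)+bs-\frac{s^2}{2\rho^2}\Big]dx .$$

If $b_i$ is the mean of $b$ on $\omega_i'$, then

$$\mathrm{osc}\le\tfrac12\sum_ih_i^2\int_{\omega_i'}|b-b_i|^2 .$$

This bound does not involve $g$. It vanishes for constant $b$ and is $O(\max h_T^4)$ for Lipschitz $b$. The same formula and the same constants thus serve for $g=\kappa\cosh t$, $\kappa|t|$, and $\kappa t\log t$, for all $\kappa>0$, and for the constraint $|t|\le1$, provided the Ritz problem has finite energy. For a stiff linear reaction $g=\frac12\kappa t^2$ and smooth $b$, one may instead take $\psi=b/\kappa$ and $\beta=0$, which makes osc proportional to $\kappa^{-2}$ at most.

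For comparison, let $\Omega=(0,1)$ be divided into two equal intervals, with $u_0=0$ and $b=0$. Let $g'(t)=\kappa(t-1)$ for $t\le2$, continued as a smooth, bounded, nondecreasing function. As $\kappa\to\infty$, the Ritz solution tends to the hat function of height $3/2$, and the true error is at most $\kappa/2$. Since $\inf g''=0$, Example A of [5], evaluated at $w=u$, gives the bound $\frac12\|-u''+g'(u)\|_{H^{-1}}^2$. This is of order $\kappa^2$. The bound of Theorem 1 stays within a fixed factor of the error.

**B)** Consider the obstacle problem for the $p$-Laplacian, $1<p<\infty$. Here $F=|\xi|^p/p$, and $W=-b(x)t$ for $t\ge\psi(x)$, with $W=\infty$ otherwise. We take $b$ bounded and $\psi$ Lipschitz. Since $B(\xi,\zeta)$ is comparable to $(|\xi|+|\zeta|)^{p-2}|\zeta|^2$ [6], condition (1) holds with $K=K(p)$. The maximization in Theorem 2 is over $s\ge\psi-u$. By (3), $M$ is comparable to

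$$\tilde\varphi_{\nabla u}(\rho b)\quad\text{where }b\ge0,\qquad\min\big\{\tilde\varphi_{\nabla u}(\rho|b|),\ |b|(u-\psi)\big\}\quad\text{where }b<0 .$$

No discrete multiplier and no information about the free boundary are required.

If $\psi$ is affine on a patch, and $b$ has one sign and varies by a factor of at most $K$ there, the variation of $b$ can be placed in the factor $m$ of (2), and $\mathrm{osc}_i=0$. A curved obstacle contributes the variation of $\nabla\psi$ to osc, and this term need not be of higher order than the error.
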